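# Optimal Variance for Subsampled Sparse Gradients Using a Discrete-Valued Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise is needed to release unbiased sums of subsampled sparse gradients with differential privacy over many rounds. For a privacy budget $K$ per round, the subsampled Gaussian mechanism needs variance $1/\log(1+K)$, whereas $1/K$ suffices without subsampling. Binomial noise, or any other i.i.d. additive noise, does essentially no better than Gaussian noise. We propose a discrete-valued mechanism that improves on all of these by an unbounded factor, and whose privacy loss distribution is explicit for sign gradients. We also prove a matching lower bound for all unbiased mechanisms, including those that correlate their noise across rounds. For batches of expected size $B$ and gradients with $s$ non-zero entries out of $d$, the optimal variance in the limit of many compositions is, up to absolute constants,
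$$
\frac1K+\frac{\beta}{s}+\frac{\beta\log(1+1/\beta)}{\log(1+K)},\qquad \beta=\frac{Bs}{d}.
$$
As $\beta\to0$ we also find the leading constant, which is a step function of $\log K/\log(1/\beta)$.

## 1 Introduction

Differentially private stochastic gradient descent (Abadi et al., 2016) releases a noisy sum of gradients over a random batch in every round. For a given noise distribution, the resulting privacy parameters can be computed accurately. Koskela et al. (2021) gave a Fourier accountant with strict bounds for discrete-valued mechanisms and applied it to subsampled sparse sign gradients with binomial noise. Their analysis lowers the variance of the binomial mechanism by up to 75 percent and brings it close to that of the Gaussian mechanism. As the analysis is tight, any further reduction has to come from a different mechanism.

In this work, we ask how large that reduction can be. Consider $k$ rounds with a small sampling ratio $q$, and a privacy target given by a Gaussian privacy curve with parameter $\mu$. Set $K=\mu^2/(kq^2)$. The subsampled Gaussian mechanism then needs the squared noise multiplier $1/\log(1+K)$ (Bu et al., 2020). On the same scale, the Gaussian mechanism run on the whole data set needs only $1/K$. The gap is large when batches are small.

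This cost of subsampling has been studied mainly for Gaussian noise. Räisä et al. (2024) use it to explain why large batches work well. Ertan and van Dijk (2026) show that over one epoch the noise multiplier cannot usefully fall below order $1/\sqrt{\log k}$. Replacing Poisson sampling by random allocation leaves the limiting cost unchanged (van Dijk and Ertan, 2026). Without subsampling, Gaussian noise is asymptotically optimal among additive noises in high dimension (Wei et al., 2026), although better additive noise exists for scalar queries (Alghamdi et al., 2022). Ghazi et al. (2024) exploit gradient sparsity in private optimisation, and Menart and Nikolov (2025) bound the number of gradient evaluations that optimisation with private oracles requires. To our knowledge, the optimal variance of a subsampled gradient sum was not known.

Our mechanism combines two known ingredients. The first is unbiased random sparsification, which goes back to Maurey and was used with privacy by Gandikota et al. (2021) and Chen et al. (2023). The second is Poisson noise on counters (Ghazi et al., 2020; Agarwal et al., 2021), which hides a report among dummy reports as in the privacy blanket of Balle et al. (2019). Feldman et al. (2026) also analyse dummy counts under subsampling, through the $\chi^2$-divergence. We show that neither ingredient alone gives the improvement.

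Sections 2 and 3 contain the definitions. Section 4 describes the mechanism and Section 5 shows that it is optimal. Section 6 compares it with the binomial and Gaussian mechanisms. Proofs are in the appendices.

**Our Contribution.** The main results are:

- An unbiased discrete-valued mechanism for sparse gradients that improves on the subsampled Gaussian and binomial mechanisms by an unbounded factor. For sign gradients, its privacy reduces to a one-dimensional discrete pair of distributions (Theorems 6–8).
- The optimal variance over all unbiased mechanisms, up to absolute constants, for every dimension, sparsity, expected batch size $B\ge1$ and privacy level (Theorem 13).
- Sharp constants when $Bs\ll d$. For non-negative gradients the cost of subsampling then vanishes. For signed gradients it tends to a factor of two as $K$ grows, until a sequence of steps begins at $K\approx d/(Bs)$ (Theorems 10 and 14).

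## 2 Differential Privacy

We use the remove/add relation: $X\sim X'$ if one of the data sets is the other with one more record.

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$
\mathbb P(\mathcal M(X)\in E)\le e^{\varepsilon}\,\mathbb P(\mathcal M(X')\in E)+\delta
$$
for all $X\sim X'$ and all events $E$. We denote the smallest such $\delta$ by $\delta(\varepsilon)$. For an interactive mechanism the output is the whole transcript, and the inequality is required for every analyst.

The privacy curve of the pair $\mathcal N(\mu,1)$, $\mathcal N(0,1)$ is (Balle and Wang, 2018)
$$
\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\,\Phi(-\varepsilon/\mu-\mu/2).
$$

**Definition 2.** A sequence of mechanisms with privacy curves $\delta^{(N)}$ is *asymptotically $\mu$-GDP* if $\limsup_N\delta^{(N)}(\varepsilon)\le\delta_\mu(\varepsilon)$ for every $\varepsilon\ge0$.

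We use Blackwell's theorem in the following form (Blackwell, 1953; Dong et al., 2022). If
$$
\sup_E\,[P(E)-\alpha Q(E)]\le\sup_E\,[P'(E)-\alpha Q'(E)]\quad\text{for all }\alpha\ge0,
$$
then one Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. In particular, if $P$ and $Q$ satisfy the $(\varepsilon,\delta_\mu(\varepsilon))$-inequality in both directions for all $\varepsilon\ge0$, then $\mathrm{KL}(P\|Q)\le\mu^2/2$.

## 3 Subsampled Gradient Mechanisms

### 3.1 Sparse Gradients

Let $1\le s\le d$ be integers, and write $\|\cdot\|$ for the Euclidean norm. Let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $s$ non-zero entries. These are sign gradients of the kind used by Koskela et al. (2021, Sec. 6.2). They lie in
$$
\mathcal C=\{g\in\mathbb R^d:\ \|g\|^2\le s,\ \|g\|_1\le s\},
$$
which also contains every $s$-sparse vector clipped to norm $\sqrt s$. We denote by $\mathcal S_+$ and $\mathcal C_+$ the non-negative vectors in these sets.

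A data set $X$ has at most $N$ records. In round $t=1,\dots,k$ the analyst chooses, possibly adaptively, a map $g_t$ that assigns a gradient to each record. The batch $I_t$ contains each record independently with probability $q$. The quantity to be estimated is $F_t=q\sum_{x\in X}g_t(x)$.

**Definition 3.** A *gradient mechanism* receives the gradients $(g_t(x))_{x\in I_t}$ in round $t$ and outputs $Y_t\in\mathbb R^d$. It has no other access to $g_t$, but it may remember all earlier inputs and random choices. It is *unbiased* if $\mathbb E Y_t=\sum_{x\in I_t}g_t(x)$ for every fixed sequence of inputs. Its *error* is
$$
V=\sup_{X,\,g_1,\dots,g_k}\ \frac1{kds}\sum_{t=1}^k\mathbb E\|Y_t-F_t\|^2 .
$$

Unbiasedness is what allows errors to average out over many rounds. We write $B=qN$ and call
$$
\beta=Bs/d
$$
the *load*. It is the expected number of non-zero entries per coordinate in a batch of sign gradients drawn from $N$ records.

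### 3.2 The Limit of Many Compositions

We use the regime of Dong et al. (2022) and Bu et al. (2020). Fix $d$, $s$, $B\ge1$ and $\mu,\kappa>0$, and let
$$
N\to\infty,\qquad q=B/N,\qquad kq^2\to\kappa,\qquad K:=\mu^2/\kappa. \tag{3.1}
$$

**Definition 4.** The optimal error $V^*$ is the infimum of $\limsup_N V$ over all asymptotically $\mu$-GDP sequences of unbiased gradient mechanisms. We define $V_+^*$ in the same way for non-negative gradients.

We prove upper bounds on these quantities for gradients in $\mathcal C$ or $\mathcal C_+$, and lower bounds for gradients in $\mathcal S$ or $\mathcal S_+$. The results on $V^*$ and $V_+^*$ therefore hold for either choice.

### 3.3 Example: Gaussian Noise

Adding $\mathcal N(0,s\sigma^2I_d)$ to the batch sum is asymptotically $\mu$-GDP exactly when $e^{1/\sigma^2}-1\le K$ (Bu et al., 2020). Including the variance of sampling, the best error obtained in this way is
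$$
V_{\mathrm G}=\frac1{\log(1+K)}+\frac\beta s. \tag{3.2}
$$
If all gradients could be evaluated, one could release $F_t+\mathcal N(0,s\sigma^2I_d)$. This has $\mu^2=kq^2/\sigma^2$, and hence error $1/K$ in the limit.

## 4 The Sparsified Poisson Mechanism

### 4.1 The Algorithm

**Algorithm 1.** Parameters: an integer $m\ge1$ and $\Lambda>0$. In each round:

1. Initialise $2d$ counters $n_j^+,n_j^-$, $1\le j\le d$, with independent $\mathrm{Poi}(\Lambda/s)$ values.
2. For each gradient $g\in\mathcal C$ in the batch, make $m$ independent draws. A draw selects coordinate $j$ with probability $|g_j|/s$ and adds one to $n_j^{\operatorname{sign}(g_j)}$. With the remaining probability it does nothing.
3. Output $Y=\frac sm(n^+-n^-)$.

For non-negative gradients, the counters $n_j^-$ are replaced by the constant $\Lambda/s$.

**Lemma 5.** Algorithm 1 is unbiased and has error
$$
V\le\frac{2\Lambda}{m^2}+\frac\beta m+\frac{m-1}{m}\cdot\frac\beta s .
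$$
For non-negative gradients, the first term is $\Lambda/m^2$.

### 4.2 Privacy Loss Distribution

For sign gradients, everything that a round reveals about a record is contained in one count. Write $(n)_m=n(n-1)\cdots(n-m+1)$, and define on the non-negative integers
$$
Q=\mathrm{Poi}(\Lambda),\qquad P(n)=Q(n)\left(1-q+q\,\frac{(n)_m}{\Lambda^m}\right). \tag{4.1}
$$
Thus $P$ is the law of a $\mathrm{Poi}(\Lambda)$ variable to which $m$ is added with probability $q$.

**Theorem 6.** For gradients in $\mathcal S$, the transcripts of $k$ adaptive rounds of Algorithm 1 with and without a given record are a common post-processing of $P^{\otimes k}$ and $Q^{\otimes k}$. The resulting $(\varepsilon,\delta)$-bounds are tight if the counters are released.

The privacy loss distribution has mass $P(n)$ at $\log(1-q+q(n)_m/\Lambda^m)$ and no mass at infinity. It depends on neither $d$ nor $s$. After truncation of its tail, the accountant of Koskela et al. (2021) applies to it directly.

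### 4.3 Many Compositions

For $m=1$, the likelihood ratio in (4.1) is linear in $n$. The Gaussian likelihood ratio is exponential in the output, which is the source of the logarithm in (3.2). Larger values of $m$ give polynomial likelihood ratios of higher degree, in exchange for less sparsification error.

**Theorem 7.** Let $\Lambda=m/((1+K)^{1/m}-1)$. In the regime (3.1), Algorithm 1 is asymptotically $\mu$-GDP for adaptively chosen gradients in $\mathcal C$. Consequently, for every $m\ge1$,
$$
V^*\le\frac{2}{m\,((1+K)^{1/m}-1)}+\frac\beta m+\frac{m-1}m\cdot\frac\beta s. \tag{4.2}
$$

### 4.4 A Bound for Finite $k$

For $m=1$ no limit is needed, and a single epoch is enough.

**Theorem 8.** Let $m=1$, $0<q<1$ and $\bar q=-\log(1-q)$, and let the gradients lie in $\mathcal S$. Then $k$ adaptive rounds of Algorithm 1 are a post-processing of the single pair
$$
\mathrm{Poi}(k\Lambda+k\bar q),\qquad \mathrm{Poi}(k\Lambda).
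$$
If $kq\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/e$, then $\Lambda=9k\bar q^2\log(1/\delta)/\varepsilon^2$ gives $(\varepsilon,\delta)$-DP with
$$
V\le\frac{18\,k\bar q^2\log(1/\delta)}{\varepsilon^2}+\beta .
$$

## 5 Optimality of the Error

### 5.1 A Bound for Test Functions

As in tracing attacks (Bun et al., 2014; Dwork et al., 2015), we use random inputs and correlate one record with the output. Fix a distribution $U$ on $\mathcal S$ and a number $1\le B'\le B$. Take a data set of $n=\lfloor B'N/B\rfloor$ distinct records $x_1,\dots,x_n$, and draw all gradients $g_t(x_i)$ independently from $U$ in advance.

Let $t$ and $i$ be uniformly random. Denote by $Q_N$ the law of $Y_t$, and by $R_N$ the law of $(g_t(x_i),Y_t)$ given $x_i\in I_t$. Set
$$
\|f\|_N^2=\iint f(g,y)^2\,U(\mathrm dg)\,Q_N(\mathrm dy).
$$

**Lemma 9.** Consider an asymptotically $\mu$-GDP sequence of gradient mechanisms with bounded error. Let $f$ be measurable, with $|f(g,y)|\le C(1+\|y\|)$ for some $C$. Then, as $N\to\infty$,
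$$
\int f\,\mathrm dR_N\le\sqrt{K+2}\;\|f\|_N+o(1).
$$
If $\int f(g,y)\,U(\mathrm dg)=0$ for every $y$, then $K+2$ can be replaced by $K$.

### 5.2 Small Loads

Linear test functions and their positive parts give the following.

**Theorem 10.** For all parameter values,
$$
\frac{1-2\beta}{K}\le V_+^*\le\frac1K+\beta,
\qquad
\max\left\{\frac1K,\frac2{K+2}\right\}\le V^*\le\frac2K+\beta .
$$

As $\beta\to0$, non-negative gradients can thus be subsampled at no cost compared with the Gaussian mechanism on the whole data set. For signed gradients and $1\ll K\ll1/\beta$, the cost is asymptotically a factor of two.

### 5.3 General Loads

We next show that the sparsification error $\beta/m$ is also necessary. Let $J$ and $w$ be positive integers with $Jsw\le d$. Form $J$ disjoint *regions*, each consisting of $s$ disjoint groups of $w$ coordinates. A gradient $g\sim U$ picks a uniform region. Then, independently in each group of that region, it picks one uniform coordinate and a uniform sign.

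Let $y_{[g]}$ be the restriction of $y$ to the region of $g$, and define
$$
\zeta(g,y)=\frac{\langle g,y\rangle}{\|y_{[g]}\|},\qquad
\tau(u)=\sup_y\ \mathbb P_{g\sim U}\big(\zeta(g,y)>u\big),
$$
with $0/0=0$. Privacy prevents $\zeta$ from being large, while unbiasedness fixes the mean of its numerator. The output must therefore have a large norm in the occupied regions.

**Lemma 11.** For $1\le B'\le B$,
$$
V^*\ge\frac{B's}{d}\cdot\frac{e^{-2B'/J}}{D},\qquad
D=\int_0^\infty\min\Big\{1,\sqrt{(K+2)\,\tau(\sqrt z)}\Big\}\,\mathrm dz .
$$

We need two tail bounds. The first is a variant of the inequality of Kearns and Saul (1998) for rare events.

**Lemma 12.** For $u\ge0$, we have $\tau(u)\le(1+w)^{-u^2/4}$. Moreover, for every integer $m\ge1$ and every $\eta>0$,
$$
\tau(\sqrt m+\eta)\le C_{m,\eta}\,w^{-(m+1)},
$$
where $C_{m,\eta}$ depends only on $m$ and $\eta$.

### 5.4 The Optimal Error

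Combining these bounds with (4.2) gives the main result.

**Theorem 13.** There is an absolute constant $c>0$ such that, for all $1\le s\le d$, $B\ge1$ and $\mu,\kappa>0$,
$$
cH\le V^*\le6H,\qquad
H=\frac1K+\frac\beta s+\frac{\beta\log(1+1/\beta)}{\log(1+K)} .
$$
The upper bound is achieved by Algorithm 1 with $m=\max\{1,\lfloor\log(1+K)/\log(1+1/\beta)\rfloor\}$.

At small loads, Algorithm 1 also has the best leading constant. In particular, no mechanism can interpolate between its integer values of $m$.

**Theorem 14.** Let the parameters vary so that $\beta\to0$, $s\to\infty$ and $\log K/\log(1/\beta)\to\theta$, where $0<\theta<\infty$ is not an integer. Then
$$
V^*=(1+o(1))\cdot\begin{cases}2/K,&\text{if }\theta<1,\\[2pt] \beta/\lfloor\theta\rfloor,&\text{if }\theta>1.\end{cases}
$$

## 6 Examples

### 6.1 The Binomial Mechanism

The binomial, discrete Gaussian and Skellam mechanisms add independent noise to each coordinate. No mechanism of this form improves much on (3.2).

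**Proposition 15.** Suppose that centred noise, i.i.d. over coordinates and rounds, is added to the batch sum of gradients in $\mathcal S$. Its law may depend on $N$. If the mechanisms are asymptotically $\mu$-GDP, then
$$
\liminf_N V\ge\frac1{s\,((1+K)^{1/s}-1)}\ge\frac1{\log(1+K)}-\frac1{2s}.
$$

So Poisson noise without sparsification gains at most $1/(2s)$ over the Gaussian noise variance.

Sparsification followed by Gaussian noise does not help either. Let $\hat g,\hat g'$ be independent unbiased sparsifications of $g\in\mathcal S$. The $\chi^2$-divergence of $\hat g+\mathcal N(0,s\sigma^2I_d)$ from $\mathcal N(0,s\sigma^2I_d)$, which determines the limiting privacy curve, is
$$
\mathbb E\,e^{\langle\hat g,\hat g'\rangle/(s\sigma^2)}-1\ \ge\ e^{1/\sigma^2}-1
$$
by Jensen's inequality.

The MNIST experiment of Koskela et al. (2021) has $s=221$, $B\ge300$ and roughly $5\cdot10^4$ parameters, so its load exceeds one. For $\beta\ge1$, Theorem 13 shows that (3.2) is optimal up to an absolute constant. Unbounded gains require a small load, as can occur in a large embedding layer.

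### 6.2 The Subsampled Gaussian Mechanism

The table compares errors at equal privacy in the regime (3.1), as $\beta\to0$. The entries are evaluated from (3.2) and Theorem 10. A positive load adds at most $\beta$ to the errors of Algorithm 1.

| Gaussian $\sigma$ | $K$ | Gaussian error | Algorithm 1, signed | Lower bound, signed | Algorithm 1, non-negative |
|---|---|---|---|---|---|
| 1.0 | 1.72 | 1.00 | 1.16 | 0.58 | 0.58 |
| 0.8 | 3.77 | 0.64 | 0.53 | 0.35 | 0.27 |
| 0.6 | 15.1 | 0.36 | 0.133 | 0.117 | 0.066 |
| 0.5 | 53.6 | 0.25 | 0.037 | 0.036 | 0.019 |
| 0.4 | 517 | 0.16 | 0.0039 | 0.0039 | 0.0019 |

The separation also holds for finite parameters. Let $kq\ge1$, $\varepsilon\le1$ and $\delta\le0.05$. If the subsampled Gaussian mechanism is $(\varepsilon,\delta)$-DP, then
$$
\sigma^2>\frac1{2\log(k/\delta)}. \tag{6.1}
$$
This is a simple version of the obstruction of Ertan and van Dijk (2026).

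To verify (6.1), compare the empty data set with one record whose gradient is always $g\in\mathcal S$. Consider the event that $\langle Y_t,g\rangle\ge s$ for some $t$. If (6.1) fails, this event has probability at most $ke^{-1/(2\sigma^2)}\le\delta$ without the record. With the record, its probability is at least $(1-1/e)/2>(e+1)\delta$, which contradicts privacy.

Now fix $\varepsilon$, $\delta$ and the number of epochs $kq$, and let $\beta\le q\to0$. By (6.1), the Gaussian error is $\Omega(1/\log(1/q))$. By Theorem 8, Algorithm 1 has error $O(q)$.

## 7 Conclusions

We have found the optimal variance of unbiased subsampled sums of sparse gradients. The subsampled Gaussian mechanism is optimal up to a constant when the load is of order one or larger. At small loads, a discrete-valued mechanism improves on it by an unbounded factor and still admits tight numerical accounting for sign gradients.

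Our lower bounds concern the average error per round in the limit of many compositions. They do not cover biased estimators or the error of prefix sums. The exact constants at a fixed positive load, and at the jumps in Theorem 14, remain open. We have not evaluated the mechanism in training experiments.

## A Proofs for the Results of Section 4

### A.1 Proof of Lemma 5

A sampled gradient $g$ contributes $\hat g=\frac sm(\xi_1+\dots+\xi_m)$, where the $\xi_l$ are independent, have mean $g/s$ and have norm at most one. Hence $\mathbb E\hat g=g$ and
$$
\mathbb E\|\hat g\|^2\le\frac{s^2}m+\frac{m-1}m\|g\|^2\le\frac{s^2}m+\frac{m-1}m\,s .
$$
The records contribute independent terms, each of total variance at most $q\,\mathbb E\|\hat g\|^2$. The noise is centred and has variance $(s/m)^2\cdot2\Lambda/s$ per coordinate, or half of this in the non-negative case. Summing and dividing by $ds$ gives the claim. ∎

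### A.2 Proof of Theorem 6

Let $g\in\mathcal S$ be the current gradient of the additional record. It determines $s$ counters. Given an integer $n$, simulate the round as follows:

1. Place $n$ increments independently and uniformly on these $s$ counters.
2. Fill the remaining counters with independent $\mathrm{Poi}(\Lambda/s)$ values.
3. Sample the other records and add their increments.

If $n\sim Q$, Poisson splitting shows that this is a round without the record. If $n\sim P$, it is a round with the record. The $k$ integers can be drawn before the interaction begins, so the simulation works for every adaptive analyst.

For tightness, compare the empty data set with a single record. In each round, the sum of that record's $s$ counters has law $Q$ or $P$, respectively. ∎

### A.3 Proof of Theorem 7

Let $\lambda=\Lambda/s$. Let $Q_0$ be the law of the initial counters, and let $R_g$ be their law after the $m$ draws of one gradient $g\in\mathcal C$. Set $T_g=\mathrm dR_g/\mathrm dQ_0-1$.

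**Lemma A.1.** Under $Q_0$, we have $\mathbb E T_g=0$ and $\mathbb E T_g^2\le(1+m/\Lambda)^m-1$. Moreover, $\sup_{g\in\mathcal C}\mathbb E|T_g|^3<\infty$.

*Proof.* Index the counters by $c$, and let $a_c$ be the number of draws that select $c$. Then
$$
1+T_g=\mathbb E_a\prod_c\frac{(n_c)_{a_c}}{\lambda^{a_c}} .
$$
This is a convex combination of finitely many fixed polynomials in Poisson variables, which bounds the third moment uniformly in $g$.

For $n\sim\mathrm{Poi}(\lambda)$ and integers $b,b'\ge0$,
$$
\frac{\mathbb E[(n)_b(n)_{b'}]}{\lambda^{b+b'}}=\sum_r\binom br\binom{b'}r\,r!\,\lambda^{-r}.
$$
The right-hand side counts partial matchings between $b$ and $b'$ objects, with weight $1/\lambda$ per matched pair.

Take two independent sets of $m$ draws and multiply this identity over the counters. It follows that $\mathbb E(1+T_g)^2$ is the expected total weight of the partial matchings in which matched draws selected the same counter. A given matching of size $r$ has this property with probability $(\|g\|^2/s^2)^r\le s^{-r}$. Therefore
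$$
\mathbb E(1+T_g)^2\le\sum_{r=0}^m\binom mr^2r!\,\Lambda^{-r}\le\sum_{r=0}^m\binom mr\Big(\frac m\Lambda\Big)^r=\Big(1+\frac m\Lambda\Big)^m .\qquad∎
$$

For the stated $\Lambda$, the lemma gives $\mathbb ET_g^2\le K$.

In every round, reveal the increments of all other records and, separately, the counters with those increments removed. The transcript is a function of this view. Under the data set without the additional record, the likelihood ratio of the view is a martingale
$$
L_t=L_{t-1}(1+qT_t),\qquad L_0=1 .
$$
Here $T_t\ge-1$, and $T_t$ satisfies Lemma A.1 conditionally on the past.

We compare $L_k$ with a log-normal variable by Lindeberg's method. Let $\varphi$ be smooth and convex, with $\varphi''$ compactly supported in $(0,\infty)$. For $G\sim\mathcal N(0,1)$, set
$$
u(v,z)=\mathbb E\,\varphi\big(ze^{\sqrt vG-v/2}\big).
$$
Then $\partial_vu=\frac12z^2\partial_z^2u\ge0$. The functions $z^j\partial_z^ju$ are uniformly bounded for $j=2,3,4$, and hence so is $\partial_v^2u$.

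For $q\le1/2$ we have $1+qT_t\ge1/2$, so Taylor's theorem gives
$$
\begin{aligned}
\mathbb E[u(v,L_t)\mid\text{past}]&\le u(v,L_{t-1})+q^2K\,\partial_vu(v,L_{t-1})+O(q^3)\\
&=u(v+q^2K,L_{t-1})+O(q^3).
\end{aligned}
$$
The constants do not depend on the analyst or the data set. Iterating from $t=k$ and $v=0$,
$$
\mathbb E\varphi(L_k)\le u(kq^2K,1)+O(kq^3)\longrightarrow\mathbb E\varphi\big(e^{\mu G-\mu^2/2}\big).
$$

The functions $(z-e^\varepsilon)_+$ and $(1-e^\varepsilon z)_+$ are uniform limits of such $\varphi$. Their expectations at $L_k$ are the two directional values of $\delta(\varepsilon)$ for the view. Their expectations at $e^{\mu G-\mu^2/2}$ both equal $\delta_\mu(\varepsilon)$. This proves the privacy claim, and (4.2) follows from Lemma 5. ∎

### A.4 Proof of Theorem 8

Let $P'=\mathrm{Poi}(\Lambda+\bar q)$. A $\mathrm{Poi}(\bar q)$ variable is at least one with probability $q$, so $P'$ stochastically dominates $P$. Since $P(n)/Q(n)$ is increasing, $P(E)-\alpha Q(E)$ is maximised by an upper set $E$, and for such a set $P(E)\le P'(E)$. By Blackwell's theorem, $(P,Q)$ is a post-processing of $(P',Q)$. For $k$ independent samples from the latter pair, their sum is a sufficient statistic. Together with Theorem 6, this proves the first claim.

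For the second claim, put
$$
A=k\Lambda,\qquad r=\bar q/\Lambda,\qquad \ell=\log(1/\delta),\qquad \nu^2=Ar^2=\frac{\varepsilon^2}{9\ell}.
$$
Then $r=\nu^2/(k\bar q)\le\nu^2\le1$. The log-likelihood ratio at total count $n$ is $n\log(1+r)-Ar$.

For $n\sim\mathrm{Poi}(a)$, each of the bounds
$$
n\le a+\sqrt{2a\ell}+\ell/3,\qquad n\ge a-\sqrt{2a\ell}
$$
fails with probability at most $e^{-\ell}$ (Boucheron et al., 2013, Ch. 2). With the record present, $a=A(1+r)$. Except with probability $\delta$, the privacy loss is then at most
$$
r(n-A)\le\nu^2+\nu\sqrt{2(1+r)\ell}+\frac{r\ell}3\le\frac{\varepsilon^2}9+\frac{2\varepsilon}3+\frac{\varepsilon^2}{27}<\varepsilon .
$$
With the record absent, $a=A$. Except with probability $\delta$, the reverse privacy loss is at most
$$
A(r-\log(1+r))+r\sqrt{2A\ell}\le\nu^2/2+\nu\sqrt{2\ell}<\varepsilon .
$$
The error bound follows from Lemma 5. ∎

## B Proofs for the Results of Section 5

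### B.1 Statistics of the Transcript

**Lemma B.1.** Let $\mathbb P_1^{N}$ and $\mathbb P_0^{N}$ satisfy the $(\varepsilon,\delta^{(N)}(\varepsilon))$-inequality in both directions, where $\limsup_N\delta^{(N)}(\varepsilon)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$. Let $W_N$ be statistics with $\mathbb E_0e^{W_N}\le1$ and $\sup_N\mathbb E_1W_N^2<\infty$. Then $\limsup_N\mathbb E_1W_N\le\mu^2/2$.

*Proof.* Pass to a subsequence that attains the upper limit and along which the two laws of $W_N$ converge weakly on $[-\infty,\infty]$, to $\pi_1$ and $\pi_0$.

The privacy inequalities hold for continuous tests with values in $[0,1]$, so they pass to the limit, and then extend to all events by regularity. Hence $\mathrm{KL}(\pi_1\|\pi_0)\le\mu^2/2$. By Fatou's lemma, $\int e^z\,\pi_0(\mathrm dz)\le1$. The Donsker–Varadhan inequality now gives $\int z\,\pi_1(\mathrm dz)\le\mu^2/2$. By uniform integrability, this integral is the limit of $\mathbb E_1W_N$. ∎

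### B.2 Proof of Lemma 9

*Bounded centred functions.* Suppose that $f$ is bounded and that $\int f(g,y)\,U(\mathrm dg)=0$ for all $y$. Let $\mathbb P_1$ be the joint law of $i$, the table of gradients and the transcript. Let $\mathbb P_0$ be their joint law when $x_i$ is removed from the data set. The privacy inequalities hold for each fixed $i$ and table, so they hold for these laws.

For small $q$, define
$$
f_t=f(g_t(x_i),Y_t),\qquad W=\sum_{t=1}^k\log(1+qf_t)=q\sum_tf_t-\frac{q^2}2\sum_tf_t^2+O(kq^3).
$$
Under $\mathbb P_0$, the gradients of $x_i$ are i.i.d. and independent of the transcript. Hence $\mathbb E_0e^W=1$.

Under $\mathbb P_1$, condition on $i$, all batches, all sampled gradients and the transcript. The mechanism never sees $g_t(x_i)$ when $x_i\notin I_t$, so these gradients remain i.i.d. with law $U$. The corresponding $f_t$ are conditionally independent and centred. It follows that
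$$
\frac1k\sum_t\mathbb E_1f_t=q\int f\,\mathrm dR_N,\qquad
\frac1k\sum_t\mathbb E_1f_t^2=\|f\|_N^2+O(q).
$$

The unsampled rounds contribute to $q\sum_tf_t$ a term with second moment $O(kq^2)$. The sampled rounds contribute at most $q\|f\|_\infty$ times a $\mathrm{Bin}(k,q)$ variable, and this product also has bounded second moment. The remaining terms of $W$ are bounded. Lemma B.1 therefore applies and gives
$$
\limsup_N\Big(2\int f\,\mathrm dR_N-\|f\|_N^2\Big)\le\frac{\mu^2}{\kappa}=K .
$$

Apply this to $af$ for each $a>0$. Every limit point $(r,b)$ of $(\int f\,\mathrm dR_N,\|f\|_N)$ satisfies $2ar\le K+a^2b^2$ for all $a>0$. Thus $r\le\sqrt K\,b$.

*Bounded functions.* Write $f=f_0+\bar f$, where $\bar f(y)=\int f(g,y)\,U(\mathrm dg)$. Then $\|f\|_N^2=\|f_0\|_N^2+\|\bar f\|_N^2$. Since $i$ is uniform and $|I_t|\sim\mathrm{Bin}(n,q)$,
$$
\int\bar f\,\mathrm dR_N=\frac{\mathbb E[\,|I_t|\,\bar f(Y_t)]}{nq}\le\sqrt{1+\frac1{nq}}\;\|\bar f\|_N .
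$$
As $nq\to B'\ge1$, we obtain
$$
\int f\,\mathrm dR_N\le\sqrt K\,\|f_0\|_N+\sqrt2\,\|\bar f\|_N+o(1)\le\sqrt{K+2}\,\|f\|_N+o(1).
$$

*Linear growth.* Replace $f$ by $f\,\mathbf 1\{\|y\|\le M\}$. This preserves centring and does not increase $\|f\|_N$. It changes $\int f\,\mathrm dR_N$ by at most
$$
\frac C{nq}\,\mathbb E\big[\,|I_t|\,(1+\|Y_t\|)\,\mathbf 1\{\|Y_t\|>M\}\big].
$$
The moments $\mathbb E\|Y_t\|^2$ and $\mathbb E|I_t|^4$ are bounded in $N$. By the inequalities of Hölder and Markov, the change is $O(M^{-1/2})$ uniformly in $N$. Letting $M\to\infty$ completes the proof. ∎

In the next two proofs we fix a sequence of mechanisms as in Definition 4, with $\bar V=\limsup_NV<\infty$. Let $\bar g$ be the mean of $U$. Given $t$ and the table of gradients, $Y_t$ has mean $F_t$. Moreover,
$$
\mathbb E\|F_t-B'\bar g\|^2\le q^2ns+(nq-B')^2s\to0 .
$$
Hence, for uniformly random $t$,
$$
\mathbb E\|Y_t-B'\bar g\|^2\le ds\bar V+o(1). \tag{B.1}
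$$

### B.3 Proof of Theorem 10

The upper bounds follow from Lemma 5 and Theorem 7 with $m=1$ and $\Lambda=1/K$. For the lower bounds, take $B'=B$.

Let $U$ be uniform on $\mathcal S$. It is symmetric and has covariance $(s/d)I_d$. For $f=\langle g,y\rangle$, unbiasedness gives $\int f\,\mathrm dR_N=s$, and (B.1) gives $\|f\|_N^2\le s^2\bar V+o(1)$. The centred case of Lemma 9 yields $1\le K\bar V$.

For $f=\langle g,y\rangle_+$, the integral is at least $s$, and by symmetry $\|f\|_N^2\le s^2\bar V/2+o(1)$. Thus $2\le(K+2)\bar V$.

For non-negative gradients we may assume $\beta<1/2$, so that $s<d$. Let $U$ be uniform on $\mathcal S_+$. Its covariance has trace $T=s(1-s/d)$, and equals $T/(d-1)$ times the projection orthogonal to the all-ones vector. For $f=\langle g-\bar g,\,y-B\bar g\rangle$,
$$
\int f\,\mathrm dR_N=T,\qquad\|f\|_N^2\le\frac T{d-1}\,ds\bar V+o(1).
$$
Lemma 9 gives $K\bar V\ge(1-s/d)(1-1/d)\ge1-2\beta$, where we used $B\ge1$. ∎

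### B.4 Proof of Lemma 11

Write $g=g_t(x_i)$, and let $\mathbb E'$ denote expectation given $x_i\in I_t$. Let $A_i$ be the event that no other gradient in the batch lies in the region of $g$. Its conditional probability is
$$
p_N=(1-q/J)^{n-1}\to e^{-B'/J}.
$$
On $A_i$, the inner product of $g$ with the batch sum is $s$. By unbiasedness and the Cauchy–Schwarz inequality,
$$
(sp_N)^2=\big(\mathbb E'[\langle g,Y_t\rangle\mathbf 1_{A_i}]\big)^2\le\int\zeta_+^2\,\mathrm dR_N\cdot\mathbb E'\big[\|(Y_t)_{[g]}\|^2\mathbf 1_{A_i}\big]. \tag{B.2}
$$

Batch members that are alone in their regions occupy disjoint sets of coordinates. By (B.1) with $\bar g=0$, the last factor of (B.2) therefore equals
$$
\frac1{nq}\,\mathbb E\sum_{x_j\in I_t}\mathbf 1_{A_j}\big\|(Y_t)_{[g_t(x_j)]}\big\|^2\le\frac{\mathbb E\|Y_t\|^2}{nq}\le\frac{ds\bar V}{B'}+o(1).
$$

For the first factor, apply Lemma 9 to $f=\mathbf 1\{\zeta>\sqrt z\}$. This gives
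$$
\limsup_NR_N(\zeta>\sqrt z)\le\sqrt{(K+2)\,\tau(\sqrt z)} .
$$
Since $|\zeta|\le\sqrt s$, we may integrate over $z$ and use the reverse Fatou lemma, so $\limsup_N\int\zeta_+^2\,\mathrm dR_N\le D$. Substituting both estimates in (B.2) proves the claim. ∎

### B.5 Proof of Lemma 12

Condition on the region of $g$. Then $\zeta=\langle g,a\rangle$ for a fixed vector $a$ supported on that region, with $\|a\|\le1$. For any such $a$, independence of the groups gives
$$
\mathbb Ee^{\lambda\langle g,a\rangle}=\prod_{\text{groups }\Gamma}\Big(1+\sum_{j\in\Gamma}\frac{\cosh(\lambda a_j)-1}w\Big)\le\prod_j\Big(1+\frac{\cosh(\lambda a_j)-1}w\Big). \tag{B.3}
$$
We will use that $(\cosh z-1)/z^2$ increases with $|z|$.

*First bound.* Let $L=\log(1+w)$. We claim that $1+(\cosh z-1)/w\le e^{z^2/L}$ for all real $z$. If $|z|\ge L$, the left-hand side is at most $e^{|z|}\le e^{z^2/L}$. If $|z|\le L$, then
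$$
\frac{\cosh z-1}{w}\le\frac{z^2}{L^2}\cdot\frac{\cosh L-1}{w}\le\frac{z^2}L,
$$
because $\cosh L-1\le L\sinh L\le Lw$. Thus (B.3) is at most $e^{\lambda^2/L}$. The Chernoff bound with $\lambda=Lu/2$ gives $\tau(u)\le e^{-Lu^2/4}$.

*Second bound.* Let $\gamma=\eta/(m+1)$, and call a coordinate *large* if $|a_j|>\gamma$. There are at most $\gamma^{-2}$ large coordinates. Any $m+1$ given coordinates all lie in the support of $g$ with probability at most $w^{-(m+1)}$. So, except with probability $(\gamma^2w)^{-(m+1)}$, the support contains at most $m$ large coordinates. In that case they contribute at most $\sqrt m$ to $\zeta$.

Apply (B.3) to the remaining part of $a$, with $\lambda=\gamma^{-1}\log w$. Its moment generating function is at most
$$
\exp\Big(\frac{\cosh(\lambda\gamma)-1}{\gamma^2w}\Big)\le e^{1/\gamma^2}.
$$
This part therefore exceeds $\eta$ with probability at most $e^{1/\gamma^2}e^{-\lambda\eta}=e^{1/\gamma^2}w^{-(m+1)}$. ∎

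### B.6 Proof of Theorem 13

Let $a=\log(1+K)$ and $b=\log(1+1/\beta)$.

*Upper bound.* If $a<b$, then $\beta<1/K$, and (4.2) with $m=1$ gives $V^*\le3/K$. Otherwise $m=\lfloor a/b\rfloor\ge a/(2b)$ and $(1+K)^{1/m}-1\ge1/\beta$. Then (4.2) gives
$$
V^*\le\frac{3\beta}m+\frac\beta s\le\frac{6\beta b}a+\frac\beta s .
$$

*Lower bound.* It suffices to bound $V^*$ below by an absolute multiple of each term of $H$. Theorem 10 gives $V^*\ge1/K$. An unbiased mechanism has at least the variance $Nq(1-q)s$ of the batch sum, so $V^*\ge\beta/s$.

For the third term, take
$$
B'=J=\lfloor\min\{B,d/s\}\rfloor,\qquad w=\lfloor d/(Js)\rfloor .
$$
Then $Js/d\ge\frac12\min\{\beta,1\}$ and $1+w\ge\max\{2,1/\beta\}$. If $\beta\le1$, then $\max\{2,1/\beta\}^2\ge1+1/\beta$. If $\beta>1$, then $\beta b\le1\le2\log2$. In both cases,
$$
\frac{Js}d\log(1+w)\ge\frac{\beta b}4 .
$$
The first bound of Lemma 12 gives
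$$
D\le\int_0^\infty\min\big\{1,\sqrt{K+2}\,(1+w)^{-z/8}\big\}\,\mathrm dz=\frac{4\log(K+2)+8}{\log(1+w)} .
$$
By Lemma 11,
$$
V^*\ge\frac{\beta b}{16e^2\,(\log(K+2)+2)} .
$$
If $K\ge1$, then $\log(K+2)+2\le5a$, as required. If $K<1$, then $\beta b/a\le1/(K\log2)$, and the bound $V^*\ge1/K$ suffices. ∎

### B.7 Proof of Theorem 14

If $\theta<1$, then $K\to\infty$ and $K\beta\to0$, so the claim follows from Theorem 10.

Suppose that $m<\theta<m+1$ for an integer $m\ge1$. Then $\beta K^{1/m}\to\infty$. Since also $s\to\infty$, (4.2) gives $V^*\le(1+o(1))\beta/m$.

For the lower bound, fix $0<\eta<1$ and take
$$
B'=B,\qquad J=\lceil B/\eta\rceil,\qquad w=\lfloor d/(Js)\rfloor\ge\lfloor\eta/(2\beta)\rfloor .
$$
As $\theta<m+1$, we have $\rho:=(K+2)\,w^{-(m+1)}\to0$.

Split the integral defining $D$ at $(\sqrt m+\eta)^2$ and at $4(m+1)$. Bound the integrand by one on the first part. Use the second bound of Lemma 12 on the middle part and the first bound on the last part. This gives
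$$
D\le(\sqrt m+\eta)^2+4(m+1)\sqrt{C_{m,\eta}\,\rho}+\frac{8\sqrt\rho}{\log(1+w)}=(\sqrt m+\eta)^2+o(1).
$$
By Lemma 11,
$$
\liminf\frac{V^*}{\beta}\ge\frac{e^{-2\eta}}{(\sqrt m+\eta)^2}.
$$
Letting $\eta\to0$ completes the proof. ∎

## C Proof of Proposition 15

Let $Z_N$ be the noise vector of one round, and let $v_N\le sV$ be the variance of one of its coordinates. We may assume that $\liminf_NV<\infty$. Pass to a subsequence attaining this lower limit, along which $v_N\to v$ and $Z_N$ converges weakly to some $Z$. The coordinates of $Z$ are i.i.d. with variance at most $v$.

Compare the empty data set with one record whose gradient is always $g\in\mathcal S$. For a bounded continuous function $f$, set
$$
W_N=\sum_{t=1}^k\log\big(1+q\,(f(Y_t)-\mathbb Ef(Z_N))\big).
$$
Without the record, $\mathbb Ee^{W_N}=1$. With the record, the summands are i.i.d., their mean and variance are $O(q^2)$, and
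$$
\mathbb EW_N\to\kappa\Big(\mathbb Ef(Z+g)-\mathbb Ef(Z)-\tfrac12\operatorname{Var}f(Z)\Big).
$$
Lemma B.1 gives
$$
2\big(\mathbb Ef(Z+g)-\mathbb Ef(Z)\big)-\operatorname{Var}f(Z)\le K .
$$
The supremum of the left-hand side over $f$ is $\chi^2(Z+g\,\|\,Z)$.

The Hammersley–Chapman–Robbins inequality, used for unbiased private estimation by Nikolov and Tang (2024), gives $\chi^2(Z_1\pm1\,\|\,Z_1)\ge1/v$. Since $1+\chi^2$ is multiplicative over independent coordinates,
$$
(1+1/v)^s\le1+K .
$$
This is the first inequality of the proposition. The second follows from $1/(e^z-1)\ge1/z-1/2$ with $z=\log(1+K)/s$. ∎
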